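# Flatness in constrained trace-optimization of noncommutative polynomials: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klep and Povh showed that the Lasserre hierarchy for the trace of a noncommutative polynomial converges when the quadratic module is archimedean. They also showed that an optimal dual solution which is sufficiently flat for the degrees of the constraints is exact and yields matrix optimizers. We give a self-contained proof in which the flatness theorem needs only elementary linear algebra. Right multiplication operators replace the tracial flat extension theorem, and the eigenspaces of one symmetric matrix replace Artin–Wedderburn theory. For finitely many constraints whose solution set contains a free neighborhood, one explicit matrix tuple rules out a duality gap. Two examples show that a size bound and a primal exactness assertion in the original statement need restrictions.

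## 1. Introduction

Free real algebraic geometry deals with polynomial inequalities in matrices of arbitrary size. One of its computational tools is Lasserre's hierarchy of semidefinite programs [Las01], which was adapted to eigenvalues of noncommutative (nc) polynomials in [PNA10] and to traces in [BCKP13]. Klep and Povh [KP16] minimize the trace under polynomial constraints. Their main result is that the hierarchy converges, and that a rank condition called *flatness* detects exactness and produces optimizers.

Most of the work lies in the flatness assertion, whose proof has two stages. First, the tracial flat extension theorem [BK12, Theorem 3.18] extends the dual solution degree by degree, checking cyclic invariance at each step. Second, the algebra obtained from the Gelfand–Naimark–Segal (GNS) construction is decomposed by the Artin–Wedderburn theorem, and the traces on its real, complex and quaternionic summands are classified. The treatment in [GdLL19, Appendix A] also uses flat extension and Wedderburn decomposition, and the latter reappears in [KMV22]. To identify the primal and dual values, [KP16] further uses polynomial identities and generic division algebras.

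### 1.1. Contribution and reader's guide

We prove the main result of [KP16] in three parts. Notation is explained in Sections 2 and 4.

**(A)** If $M_S$ is archimedean, the primal and dual bounds converge to the minimal trace over type II$_1$ von Neumann algebras (Theorem 5.1).

**(B)** If the constraints have degree at most $2\delta$, a $\delta$-flat dual feasible functional of rank $r$ is a convex combination of normalized traces at feasible matrix tuples of total size $r$. If it is optimal, its value is the true minimum and these tuples attain it (Theorem 6.1).

**(C)** If $S$ is finite and $\mathcal D_S$ contains an nc neighborhood, the primal and dual values agree at every level (Theorem 5.3).

The simplification is in (B) and (C). The whole proof of (B) consists of Proposition 4.1 and the two paragraphs after Theorem 6.1. It uses no extension theorem and no structure theory, only the diagonalization of one symmetric matrix. Part (C) comes from evaluation at a single tuple. Part (A) is the usual separation argument, and shares Proposition 4.1 with (B).

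Our statements are narrower than the printed wording of [KP16, Proposition 6.1] in two places, where that wording is false; see Subsection 6.2. Section 3, which is not needed later, covers the eigenvalue theorem [KP16, Theorem 3.1].

### 1.2. Sources of the ideas

Left multiplication is defined directly on a flat truncated space in [PNA10, MS16], and for synchronous correlations in [Rus21, Theorem 4.1]. Deriving traciality from commuting operators that agree on a vector is the argument of [PSSTW16, Theorem 5.5]. The identity (3) below occurs, without operators, inside the proof of [BK12, Theorem 3.18].

Central densities of traces are classical. In [BK12, Lemma 3.11] a density is used on a simple block, after the decomposition has been found. We use it to produce the decomposition. The size bound in terms of the rank is in [BK12, Theorem 3.14]. The Fock space tuple in (C) is the one in [JKM25, Lemma 3.1], shifted and scaled. Part (A) follows the method of [HM04, KS08].

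## 2. Preliminaries

### 2.1. Notation

Let $\mathbb R\langle\underline X\rangle$ be the free algebra on $X_1,\dots,X_n$, with the involution $*$ that reverses words. Write $\mathbb R\langle\underline X\rangle_s$ for the polynomials of degree at most $s$, and $\sigma(s)$ for its dimension. We allow $s=\infty$. The matrix trace is $\operatorname{Tr}$, and the normalized trace is $\operatorname{tr}$.

Fix a set $S\subseteq\operatorname{Sym}\mathbb R\langle\underline X\rangle$ of symmetric polynomials, and $f\in\operatorname{Sym}\mathbb R\langle\underline X\rangle_{2d}$.

### 2.2. Semialgebraic sets and quadratic modules

Let $\mathcal D_S(t)$ consist of the tuples $\underline A$ of real symmetric $t\times t$ matrices with $g(\underline A)\succeq0$ for all $g\in S$, and put $\mathcal D_S=\bigcup_t\mathcal D_S(t)$. The set $\mathcal D_S^{\mathrm{II}_1}$ is defined in the same way, using self-adjoint tuples in type II$_1$ von Neumann algebras with separable predual, each equipped with a faithful normal tracial state $\operatorname{tr}$.

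An *nc neighborhood* of a symmetric matrix tuple $\underline C$ consists of all symmetric tuples within a fixed norm distance $\varepsilon>0$ of $I_\ell\otimes\underline C$, for $\ell\in\mathbb N$.

The cone $M_{S,s}$ consists of the sums of polynomials $h^*gh$ of degree at most $2s$, with $g\in S\cup\{1\}$. The cone $\Theta^2_{S,s}$ consists of the elements of $\operatorname{Sym}\mathbb R\langle\underline X\rangle_{2s}$ that differ from an element of $M_{S,s}$ by a sum of commutators. We omit the index $s=\infty$. The module $M_S$ is *archimedean* if it contains $N-\sum_jX_j^2$ for some $N>0$.

We need two standard facts about the hyperfinite II$_1$ factor $\mathcal R$; see [Tak02, Chapter V] for the type of a tensor product.

- Every matrix algebra embeds unitally into $\mathcal R$, preserving $\operatorname{tr}$.
- If a von Neumann algebra $\mathcal N$ on a separable Hilbert space has a faithful normal tracial state $\tau$, then $\mathcal N\bar\otimes\mathcal R$ is of type II$_1$, has separable predual, and has the faithful normal tracial state $\tau\otimes\operatorname{tr}$.

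### 2.3. Flatness

Let $L:\mathbb R\langle\underline X\rangle_{2s}\to\mathbb R$ be linear, symmetric (that is, $L(p^*)=L(p)$), and nonnegative on hermitian squares. Dividing $\mathbb R\langle\underline X\rangle_s$ by the null space of the form $L(q^*p)$ gives an inner product space $\mathcal H$ with
$$\langle\overline p,\overline q\rangle=L(q^*p).$$
The Hankel matrix $H_L=(L(u^*v))_{|u|,|v|\le s}$ is the Gram matrix of the classes of words, so $\dim\mathcal H=\operatorname{rank}H_L$.

For $1\le\delta\le s<\infty$, we call $L$ *$\delta$-flat* if $H_L$ has the same rank as its block indexed by words of length at most $s-\delta$. Equivalently, every vector of $\mathcal H$ is $\overline p$ for some $p\in\mathbb R\langle\underline X\rangle_{s-\delta}$.

## 3. Enforcing flatness for eigenvalues

The following says that the randomized algorithm of [KP16] stops in its first iteration on the nc ball and the nc polydisc. The proof is a rank one version of the original argument.

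**Theorem 3.1.** *Let $S=\{1-\sum_jX_j^2\}$ or $S=\{1-X_1^2,\dots,1-X_n^2\}$. Let $E$ be the set of symmetric linear functionals on $\mathbb R\langle\underline X\rangle_{2d+2}$ that are nonnegative on $M_{S,d+1}$ and satisfy $L(1)=1$. Then $L(f)$ has a minimizer $L_1$ on $E$. For any $R\succ0$, the function $\operatorname{Tr}(RH_L)$ attains its minimum over the $L\in E$ that agree with $L_1$ in degrees at most $2d$, and every minimizer is 1-flat.*

*Proof.* For $L\in E$ and $|w|\le d$ we have $L(w^*X_j^2w)\le L(w^*w)$, so the diagonal of $H_L$ is bounded by 1. Thus $E$ is compact. It contains evaluation at 0, so both minima exist.

Suppose a minimizer $L$ is not 1-flat. Choose a unit vector $\eta\in\mathcal H$ orthogonal to all $\overline p$ with $\deg p\le d$, and put $z_w=\langle\overline w,\eta\rangle$. Then $z\ne0$, and $H_L-zz^t\succeq0$ by the Cauchy–Schwarz inequality.

Only entries with $|u|=|v|=d+1$ have changed, and each word of length $2d+2$ is such a product $u^*v$ in exactly one way. Hence $H_L-zz^t=H_{L'}$ for a symmetric $L'$ that agrees with $L$ in lower degrees. For $g=1-\sum_{j\in J}X_j^2\in S$ and $\deg h\le d$,
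$$L'(h^*gh)=L(h^*gh)+\sum_{j\in J}\langle\overline{X_jh},\eta\rangle^2\ge0.$$
So $L'$ is feasible and lowers the objective by $z^tRz>0$, a contradiction. ∎

## 4. The trace and the GNS construction

### 4.1. The relaxations

Let $\Lambda_s$ be the set of symmetric linear functionals $L$ on $\mathbb R\langle\underline X\rangle_{2s}$ that satisfy $L(1)=1$ and are nonnegative on $\Theta^2_{S,s}$. They are *tracial*: if $c=uv-vu$ for words with $|uv|\le2s$, then $\pm(c+c^*)\in\Theta^2_{S,s}$, so $L(c)=0$.

For finite $s\ge d$ the primal and dual bounds are
$$f^{(s)}=\sup\{\lambda\mid f-\lambda\in\Theta^2_{S,s}\},\qquad L^{(s)}=\inf\{L(f)\mid L\in\Lambda_s\}.$$
Both are nondecreasing in $s$. Let $f_\star$ and $f_\star^{\mathrm{II}_1}$ be the infima of $\operatorname{tr}f(\underline A)$ over $\mathcal D_S$ and $\mathcal D_S^{\mathrm{II}_1}$, respectively. As usual, $\inf\varnothing=\infty$ and $\sup\varnothing=-\infty$. Then
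$$f^{(s)}\le L^{(s)}\le f_\star^{\mathrm{II}_1}\le f_\star.\tag{1}$$
The first inequality follows by applying $L$ to $f-\lambda$. The second holds because $p\mapsto\operatorname{Re}\operatorname{tr}p(\underline A)$ lies in $\Lambda_s$ for $\underline A\in\mathcal D_S^{\mathrm{II}_1}$. The third follows by embedding matrices into $\mathcal R$.

### 4.2. Left and right multiplication

**Proposition 4.1.** *Let $L\in\Lambda_s$. Assume either that $s=\infty$, or that $S\subseteq\mathbb R\langle\underline X\rangle_{2\delta}$ and $L$ is $\delta$-flat. Put $\xi=\overline1$. There are symmetric operators $A_1,\dots,A_n$ on $\mathcal H$ such that:*

*(a) $p(\underline A)\xi=\overline p$ for $\deg p\le s$, and $L(p)=\langle p(\underline A)\xi,\xi\rangle$ for $\deg p\le2s$;*

*(b) $g(\underline A)\succeq0$ for all $g\in S$;*

*(c) $\tau(a)=\langle a\xi,\xi\rangle$ is tracial on the unital algebra $\mathcal A$ generated by the $A_j$.*

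*Proof.* If $s=\infty$, disregard the degree bounds below. Let $p,q$ range over $\mathbb R\langle\underline X\rangle_{s-1}$, whose classes exhaust $\mathcal H$. We have
$$\langle\overline{X_jp},\overline q\rangle=\langle\overline p,\overline{X_jq}\rangle,\qquad
\langle\overline{pX_j},\overline q\rangle=\langle\overline p,\overline{qX_j}\rangle,\tag{2}$$
where the second identity is $L(q^*pX_j)=L(X_jq^*p)$. In particular, $\overline p=0$ forces $\overline{X_jp}=\overline{pX_j}=0$. Therefore
$$A_j\overline p=\overline{X_jp},\qquad B_j\overline p=\overline{pX_j}$$
define operators on $\mathcal H$, which are symmetric by (2).

Induction on word length gives the first part of (a). The second follows because every word of length at most $2s$ is $u^*v$ with $|u|,|v|\le s$.

For (b), write an arbitrary vector as $\overline h$ with $\deg h\le s-\delta$. By (a), $\langle g(\underline A)\overline h,\overline h\rangle=L(h^*gh)\ge0$.

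For (c), rotate one letter in degree at most $2s$:
$$\langle A_i\overline p,B_j\overline q\rangle=L(X_jq^*X_ip)=L(q^*X_ipX_j)=\langle B_j\overline p,A_i\overline q\rangle.\tag{3}$$
Thus $B_j$ commutes with every $A_i$. Since also $A_j\xi=B_j\xi$, every $a\in\mathcal A$ satisfies
$$\tau(aA_j)=\langle aB_j\xi,\xi\rangle=\langle a\xi,B_j\xi\rangle=\langle a\xi,A_j\xi\rangle=\tau(A_ja).$$
Moving one letter at a time gives $\tau(ab)=\tau(ba)$ for all $a,b\in\mathcal A$. ∎

## 5. Convergence and duality for the relaxation scheme

### 5.1. Convergence

**Theorem 5.1.** *If $M_S$ is archimedean, then $f^{(s)}$ and $L^{(s)}$ converge to $f_\star^{\mathrm{II}_1}$.*

*Proof.* Let $N-\sum_jX_j^2\in M_S$, so that each $N-X_j^2\in M_S$. The identity
$$N^{|w|+1}-(X_jw)^*(X_jw)=N(N^{|w|}-w^*w)+w^*(N-X_j^2)w$$
shows inductively that $N^{|w|}-w^*w\in M_S$ for all words $w$. Adding $(1\pm w)^*(1\pm w)$ gives $1+N^{|w|}\pm(w+w^*)\in M_S$. Hence every symmetric $p$ satisfies $c\pm p\in M_S$ for some $c>0$.

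Put $\varphi(p)=\sup\{\lambda\mid p-\lambda\in\Theta_S^2\}$. Then $\varphi(f)=\lim_sf^{(s)}$, so by (1) it suffices to show $f_\star^{\mathrm{II}_1}\le\varphi(f)$.

If $-1\in\Theta^2_S$, then $\varphi(f)=\infty$ and we are done. Otherwise $\varphi$ is finite, superadditive and positively homogeneous. The Hahn–Banach theorem gives a linear $L\ge\varphi$ on $\operatorname{Sym}\mathbb R\langle\underline X\rangle$ with $L(f)=\varphi(f)$. Since $\varphi(\pm1)=\pm1$ and $\varphi\ge0$ on $\Theta^2_S$, the symmetric extension of $L$ lies in $\Lambda_\infty$.

Apply Proposition 4.1. As $\|A_j\overline p\|^2=L(p^*X_j^2p)\le N\|\overline p\|^2$, the $A_j$ extend to bounded self-adjoint operators on the complexified completion of $\mathcal H$, which is separable. They still satisfy the constraints. Let $\mathcal N$ be the von Neumann algebra they generate.

The normal state $\tau(a)=\langle a\xi,\xi\rangle$ is tracial on $\mathcal N$, by (c) and separate weak continuity of multiplication. It is also faithful. Indeed, if $a\xi=0$, then $\|ab\xi\|^2=\tau(bb^*a^*a)=0$ for all $b\in\mathcal N$, so $a=0$.

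Thus the tuple $\underline A\otimes1$ in $\mathcal N\bar\otimes\mathcal R$ belongs to $\mathcal D_S^{\mathrm{II}_1}$, and the trace of $f$ there is $L(f)=\varphi(f)$. ∎

The equality $f_\star^{\mathrm{II}_1}=\varphi(f)$ contains the tracial Positivstellensatz [KP16, Proposition 4.2].

**Corollary 5.2.** *If $M_S$ is archimedean, then $\operatorname{tr}f\ge0$ on $\mathcal D_S^{\mathrm{II}_1}$ if and only if $f+\varepsilon\in\Theta_S^2$ for all $\varepsilon>0$.*

### 5.2. Absence of a duality gap

**Theorem 5.3.** *If $S$ is finite and $\mathcal D_S$ contains an nc neighborhood of a tuple $\underline C$, then $\Theta^2_{S,s}$ is closed and $f^{(s)}=L^{(s)}$ for every finite $s\ge d$.*

*Proof.* Declare the words in $\mathbb R\langle\underline X\rangle_{2s}$ orthonormal. Let $T_jw=X_jw$ for $|w|<2s$, and $T_jw=0$ for $|w|=2s$. For small $\varepsilon>0$ the tuple
$$Z_j=I\otimes C_j+\varepsilon(T_j+T_j^t)\otimes I$$
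lies in $\mathcal D_S$. Let $q\neq0$ have degree $m\le2s$ and leading homogeneous part $q_m$. For a vector $v\ne0$, the degree $m$ component of $q(\underline Z)(1\otimes v)$ is $\varepsilon^mq_m\otimes v$, so $q(\underline Z)\ne0$. Consequently $L_0(p)=\operatorname{tr}p(\underline Z)$ belongs to $\Lambda_s$ and is positive on $M_{S,s}\setminus\{0\}$.

The cone $M_{S,s}$ is generated by the compact set $K$ of all $h^*gh$ of degree at most $2s$ with $\|h\|=1$ and $0\ne g\in S\cup\{1\}$. The free algebra has no zero divisors, so $L_0>0$ on $K$. Modulo sums of commutators, $\operatorname{conv}K$ is therefore a compact convex set avoiding 0. Such a set generates a closed cone, so $\Theta^2_{S,s}$ is closed.

If $\lambda>f^{(s)}$, separation gives a functional $L$ that is nonnegative on $\Theta^2_{S,s}$ and has $L(f-\lambda)<0$. Add a small positive multiple of $L_0$ to ensure $L(1)>0$, and normalize. This gives $L^{(s)}<\lambda$. Now use (1). ∎

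**Example 5.4.** Convergence need not be finite [KS08, Example 4.3]. Take $u=1-X^2$, $v=1-Y^2$, $S=\{u,v\}$ and $f=uv+vu$. Then $f_\star^{\mathrm{II}_1}=0$. If some $f^{(s)}$ were 0, closedness would give $f\in\Theta^2_{S,s}$. In commuting variables this reads $2uv=\sigma_0+\sigma_1u+\sigma_2v$ with sums of squares $\sigma_i$. Use $u,v$ as local coordinates at $(1,1)$. The constant and linear terms force all $\sigma_i$ to vanish there, hence to second order. The quadratic terms then make $uv$ a positive semidefinite form, which is false.

## 6. Flat solutions and their optimizers

### 6.1. The flatness theorem

**Theorem 6.1.** *Let $S\subseteq\operatorname{Sym}\mathbb R\langle\underline X\rangle_{2\delta}$ with $\delta\ge1$, and let $s\ge\max\{d,\delta\}$ be finite. Suppose $L\in\Lambda_s$ is $\delta$-flat, and put $r=\operatorname{rank}H_L\le\sigma(s-\delta)$. There are tuples $\underline A^{(k)}\in\mathcal D_S(t_k)$ and weights $\lambda_k>0$, with $\sum_kt_k=r$ and $\sum_k\lambda_k=1$, such that*
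$$L(p)=\sum_k\lambda_k\operatorname{tr}p(\underline A^{(k)})\qquad\text{for all }p\in\mathbb R\langle\underline X\rangle_{2s}.\tag{4}$$
*If $L(f)=L^{(s)}$, then $L^{(s)}=f_\star^{\mathrm{II}_1}=f_\star$ and every $\underline A^{(k)}$ attains this minimum. If in addition the hypotheses of Theorem 5.3 hold, the common value is also $f^{(s)}$.*

*Proof.* Take $\underline A$, $\mathcal A$ and $\tau$ from Proposition 4.1. Here $\dim\mathcal H=r$. The algebra $\mathcal A$ is closed under transposition and carries the inner product $\operatorname{Tr}(b^ta)$. Hence there is a unique $\rho\in\mathcal A$ with
$$\tau(a)=\operatorname{Tr}(\rho a)\qquad\text{for all }a\in\mathcal A.$$
Since $\tau(a^t)=\tau(a)$, uniqueness gives $\rho^t=\rho$. For $a,b\in\mathcal A$,
$$\operatorname{Tr}\big((\rho b-b\rho)a\big)=\tau(ba)-\tau(ab)=0.$$
Taking $a=(\rho b-b\rho)^t$ shows that $\rho$ is central in $\mathcal A$.

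Write $\rho=\sum_k\mu_kP_k$ with distinct eigenvalues $\mu_k$. The spectral projections $P_k$ are polynomials in $\rho$, so they are central elements of $\mathcal A$. Thus $\underline A$ restricts to a tuple $\underline A^{(k)}\in\mathcal D_S(t_k)$ on the range of $P_k$, where $t_k=\operatorname{rank}P_k$. Now $L(p)=\operatorname{Tr}(\rho\,p(\underline A))$ is exactly (4), with
$$\lambda_k=\mu_kt_k=\tau(P_k)=\|P_k\xi\|^2.$$
These weights sum to 1. They are positive, since $P_k\xi=0$ would give $P_k\mathcal H=P_k\mathcal A\xi=\mathcal AP_k\xi=0$. Finally, if $L$ is optimal, then
$$L^{(s)}=\sum_k\lambda_k\operatorname{tr}f(\underline A^{(k)})\ge f_\star.$$
By (1), equality holds throughout, and hence in each summand. The last assertion is Theorem 5.3. ∎

**Remark 6.2.** When $L$ is optimal, the GNS tuple $\underline A=\bigoplus_k\underline A^{(k)}$ is itself a minimizer. So $\rho$ need not be computed if one only wants an optimizer.

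### 6.2. Comparison with the original statement

In [KP16, Proposition 6.1] the set $S$ is finite, $M_S$ is archimedean, $s\ge d+\delta$, and (4) is asserted in degrees at most $2d$. Theorem 6.1 does not need these restrictions. As in the original proof, the sizes $t_k$ may differ from one another. Two further assertions made there need qualification.

The first is the size bound $4\sigma(d)$. Its proof uses that words of length at most $d$ span $\mathcal H$, as they do when $s=d+\delta$. Whenever they span, Theorem 6.1 gives the better bound $\sigma(d)$. Otherwise the printed bound can fail.

**Example 6.3.** Let $n=12$, $f=X_1^2$ and
$$S=\{\pm(X_i^2-1),\ \pm(X_iX_j+X_jX_i)\mid i\ne j\}.$$
Then $d=\delta=1$ and $M_S$ is archimedean. A real representation of the Clifford algebra gives a point of $\mathcal D_S$. Its normalized trace is an optimal element of $\Lambda_{13}$. It is 1-flat, because the ordered products of distinct generators span the algebra.

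At any point of $\mathcal D_S(t)$, each nonempty such product anticommutes with some generator, and so has trace zero. The $2^{12}$ products are therefore orthogonal for the trace inner product. Hence $t\ge64>52=4\sigma(1)$.

The second assertion is exactness of the primal value $f^{(s)}$. It rests on [KP16, Proposition 5.7], whose proof uses an nc neighborhood inside $\mathcal D_S$, as does our Theorem 5.3. The archimedean hypothesis cannot replace this assumption. The next example uses the constraint $-X^2$, a device familiar from commutative duality gaps; cf. [Sch05].

**Example 6.4.** Let $g=2Y-XY^3-Y^3X$, $S=\{-X^2,\,1-Y,\,g\}$ and $f=Y-Y^2$. Thus $d=1$ and $\delta=2$, and we take $s=3$. The identities
$$1+2Y=(1+XY^3)^*(1+XY^3)-Y^3X^2Y^3+g,$$
$$2(1-Y^2)=(1+Y)(1-Y)(1+Y)+(1-Y)(1+Y)(1-Y)$$
show in turn that $1+Y$ and $1-X^2-Y^2$ lie in $M_S$. So $M_S$ is archimedean.

For $L\in\Lambda_3$, the constraint $-X^2$ gives $\overline{XY^j}=0$ for $j\le2$. Hence $L(XY^m)=0$ for $m\le5$, and
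$$2L(f)=L\big((1-Y)g(1-Y)\big)+2L\big(Y(1-Y)Y\big)\ge0.$$
Evaluation at $(0,0)$ is therefore optimal. It has rank one, so it is 2-flat.

Nevertheless $f^{(3)}=-\infty$. If $f-\lambda\in\Theta^2_{S,3}$, then in commuting variables
$$y-y^2-\lambda=\sigma_0-x^2\sigma_1+(1-y)\sigma_2+2(y-xy^3)\sigma_3,$$
where the $\sigma_i$ are sums of squares of degrees at most $6,4,4,2$, respectively. Comparing coefficients of $y^6$ shows that no polynomial squared in $\sigma_0$ contains $y^3$. Hence $\sigma_0$ has no $xy^5$ term. Comparing coefficients of $xy^5$ then shows that $\sigma_3$ has no $y^2$ term, so $\sigma_3(0,y)$ is a constant $c$. Setting $x=0$ gives $y-y^2-\lambda\ge2cy$ for all $y\le1$, which fails as $y\to-\infty$.

## 7. Concluding remarks

Flatness enters the proof only to define left and right multiplication and to check the constraints. A single rotation of a letter makes the two multiplications commute, which gives traciality in all degrees at once. The density of the resulting trace is then central, and its eigenspaces supply both the matrix tuples and their weights.
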